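# Robust Training Is Σ₂ᴾ-Hard Up to Near-Linear Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Marro and Lombardi (2023) proved that attacking a ReLU classifier is NP-complete, whereas finding robust parameters is $\Sigma_2^P$-complete. Their proof dictates the network and the admissible parameters. We remove both restrictions and determine, up to subpolynomial factors, how much overparameterization the asymmetry withstands.

First, we show that for linearly separable data in dimension $d$ it is $\Sigma_2^P$-hard, under randomized reductions, to distinguish two cases. In one, a ReLU network of $s$ bits is perfectly robust. In the other, no classifier of $d^{1-\delta}s$ bits, in any fixed representation, has robust accuracy above $1/2+1/d$. Second, we extend this to every $L^p$ norm and to networks with arbitrary real weights. Finally, we show that the exponent is optimal unless the Polynomial Hierarchy collapses: an NP oracle suffices to find a perfectly robust network of $\tilde O(ds)$ bits.

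## 1 Introduction

Marro and Lombardi (2023, Theorem 3.7) proposed a complexity-theoretic reason why adversarial defenses lag behind attacks: robust training lies one level higher in the Polynomial Hierarchy. Their reduction writes a Boolean formula into the frozen weights of a network. A validity predicate then forces the remaining parameters to be binary, and the defender must achieve exact robustness.

A real defender can train all the weights, enlarge the model, switch to another kind of model, or accept some robust error. We show that the asymmetry persists when all of these are allowed at once.

First, we prove that *robust training is $\Sigma_2^P$-hard when the only constraint on the model is its size*. Hardness holds even if the size budget is exceeded by a factor $d^{1-\delta}$, the $L^\infty$ radius is almost halved, and only robust accuracy above $1/2+1/d$ is requested. In our instances one coordinate reveals the label, so ordinary training is trivial.

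Second, we extend the size and accuracy gaps to *all $0<p<\infty$*. We also obtain polynomial gaps for networks with *arbitrary real weights and arbitrary depth*.

Finally, we show that *overparameterization by $\tilde O(d)$ removes the asymmetry*. With that much extra room, a classical learning algorithm reduces robust training to exact attacks.

## 2 Background and Formalization

**Robustness.** Inputs lie in the grid $X=\{-Q,\dots,Q\}^d$, which is a fixed-size fixed-precision space in the sense of Marro and Lombardi. Let $B_p(x,\varepsilon)$ be the closed $L^p$ ball in $\mathbb R^d$. For finite $p$, a radius is specified by the integer $\varepsilon^p$. A dataset $D$ is a list of $N$ examples $(x,b)\in X\times\{0,1\}$.

**Definition 2.1 (Robust accuracy).** The *robust accuracy* of a classifier $h$ at radius $\varepsilon$ is the fraction of examples $(x,b)$ such that $h=b$ on $B_p(x,\varepsilon)\cap X$. We call $h$ *fully robust* if $h=b$ on the entire real ball $B_p(x,\varepsilon)$ for every example.

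Our positive instances have fully robust networks, while the attacks on our negative instances stay on the grid. The hardness results therefore hold for both continuous and discrete inputs.

**ReLU Networks.** A network is an acyclic graph of ReLU units with one affine output $F$. It predicts $1$ exactly when $F>0$. Its *depth* is the largest number of ReLU units on a path, and biases count as weights. If the weights are rational, its *bit length* is the length of the list of its weights and their positions, written in binary.

**Definition 2.2 (Robust fitting).** $\mathit{FIT}_p$ is the set of tuples $\langle D,Q,\varepsilon,1^s\rangle$ for which some ReLU network of bit length at most $s$ has robust accuracy $1$.

Without a validity predicate, both a dataset and a size budget are needed. A constant classifier handles a single example, and large networks can memorize separated data robustly (Yu et al., 2024).

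**Model Classes.** We measure the capacity of a class $\mathcal H\subseteq\{0,1\}^X$ by its VC dimension. Under any fixed encoding, such as networks, circuits or programs, the classifiers of at most $V$ bits have VC dimension at most $V$.

## 3 An Asymmetry for Every Model Class

This section states the hardness results. All proofs are in the appendices.

### 3.1 Intuition

Since the defender picks the model, both quantifiers have to be encoded in the data. We use three observations.

- The data can depend on many long random keys, of which a small model can store only a few. Choosing the stored set $T$ plays the role of $\exists$.
- Each binary solution $y$ of a linear system yields a perturbation that makes the two classes look alike. A model can see through it only by knowing some key $i$ with $y_i=1$. Choosing $y$ plays the role of $\forall$.
- Robust training thus amounts to finding a small set that meets every solution. This problem is $\Sigma_2^P$-hard even to approximate.

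### 3.2 Preliminaries

We start from a version of the inapproximability results of Umans (1999) and Ta-Shma, Umans and Zuckerman (2007). We include a proof because we need a linear system of nearly optimal size.

**Lemma 3.1 (Meeting all solutions of a linear system is hard to approximate).** *Fix $L\in\Sigma_2^P$ and $\beta\in(0,1)$. From any sufficiently long string $\omega$ one can compute, in polynomial time, $A\in\mathbb Z^{m\times n}$, $\alpha\in\{0,1,2\}^m$ and integers $M,k,K$ with*
$$|\omega|,m\le n,\qquad M<n,\qquad k\le n^\beta,\qquad n^{1-\beta}\le K\le n .$$
*Each row of $A$ has $L^1$ norm at most $5$, and one equation of $Ay=\alpha$ is $y_n=0$. With $Y=\{y\in\{0,1\}^n:Ay=\alpha\}$:*

- *if $\omega\in L$, there is a $T\subseteq[M]$ with $|T|\le k$ on which no $y\in Y$ vanishes identically;*
- *if $\omega\notin L$, then for every $T\subseteq[M]$ with $|T|\le K$, some $y\in Y$ vanishes on $T$.*

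### 3.3 Complexity of Robust Training

**Theorem 3.2 (Weakly robust training of overparameterized models is $\Sigma_2^P$-hard).** *Let $p=\infty$, and fix $L\in\Sigma_2^P$ and $\delta\in(0,1/2)$. A randomized polynomial-time algorithm maps every sufficiently long $\omega$ to an integer $s$ and a linearly separable dataset $D$. The numbers $d\ge|\omega|$ and $Q,N,s\le\mathrm{poly}(d)$ do not depend on its coins, and the following hold.*

*(a) If $\omega\in L$, there is always a ReLU network of depth two and bit length at most $s$ that is fully robust at radius $2-\delta$.*

*(b) If $\omega\notin L$, fix any class $\mathcal H\subseteq\{0,1\}^X$ of VC dimension at most $d^{1-\delta}s$. With probability at least $1-2^{-d}$, every $h\in\mathcal H$ has robust accuracy at most $1/2+1/d$ at radius $1$.*

**Corollary 3.3.** *Theorem 3.2 holds for every fixed $0<p<\infty$, with a single radius, output by the reduction, in both (a) and (b). The depth in (a) is three for $p>1$ and polylogarithmic in $d$ for $p\le1$.*

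**Corollary 3.4.** *Fix $0<p\le\infty$ and $\delta\in(0,1/2)$. Given $D$, $\varepsilon$ and $W$, it is $\Sigma_2^P$-hard under randomized reductions to distinguish these cases:*

- *some ReLU network with at most $W$ weights is fully robust;*
- *no ReLU network with at most $d^{1/2-\delta}W$ real weights, of any depth, has robust accuracy above $1/2+1/d$.*

*If both cases are restricted to depth at most $d^{\delta/2}$, the factor improves to $d^{1-\delta}$.*

**Corollary 3.5.** *For $p\in\{1,2,\dots\}\cup\{\infty\}$, $\mathit{FIT}_p$ is $\Sigma_2^P$-complete under randomized reductions.*

*Moreover, fix $\delta\in(0,1/2)$ and an encoding of classifiers with polynomial-time evaluation. Suppose that a randomized polynomial-time algorithm with an NP oracle, given any member of $\mathit{FIT}_p$, returns with probability at least $2/3$ a classifier of at most $d^{1-\delta}s$ bits and robust accuracy above $1/2+1/d$. Then the Polynomial Hierarchy collapses to $\Sigma_3^P$.*

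The restriction on $p$ in Corollary 3.5 serves only to make membership in a ball decidable in polynomial time. The accuracy gap is essentially the largest possible, since a constant classifier achieves $1/2$.

### 3.4 Relevance of the Result and Related Work

**Theoretical Relevance.** The closest result is Theorem 3.7 of Marro and Lombardi (2023).

| | Marro and Lombardi | Theorem 3.2 |
|---|---|---|
| Model | fixed by the instance | any fixed class within the capacity bound |
| Parameters | partly frozen, partly binary | unconstrained |
| Extra capacity allowed | none | factor $d^{1-\delta}$ |
| Robustness requested | exact | accuracy above $1/2+1/d$ |
| Examples | one | polynomially many |
| Reduction | deterministic | randomized, one-sided error |

Other lower bounds for robust training include NP-hardness for particular model classes (Awasthi et al., 2019; Yu et al., 2024) and hardness under cryptographic assumptions (Degwekar et al., 2019; Garg et al., 2022). Neither kind applies to a learner with an NP oracle, so neither separates training from attacking.

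Exact non-robust fitting of a given architecture is $\exists\mathbb R$-complete (Bertschinger et al., 2023), which is not known to imply $\Sigma_2^P$-hardness. Wurm (2026) proves $\Sigma_2^P$-completeness for detecting backdoor triggers in a given network. For non-robust learning, Hirahara (2022) proved NP-hardness with arbitrary programs as hypotheses; see Hirahara and Nanashima (2026) for sharper approximation factors. To our knowledge, Theorem 3.2 is the first representation-independent $\Sigma_2^P$-hardness result for robust training.

**Origin of the Techniques.** Attaching a long random key to each variable of a covering problem, and arguing that a small hypothesis knows few keys, is Hirahara's idea. Garg et al. (2022) used publicly addressed keys and list decoding to force robust models to be large. Masking by parities of sampled key bits comes from bounded-storage cryptography (Aumann et al., 2002), and encoding Boolean choices by odd differences is familiar from lattice problems.

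Our contribution is a dataset in which the perturbation supplies the universal quantifier, with only logarithmic overhead in the dimension, together with its analysis for arbitrary VC classes and all norms.

## 4 Sidestepping the Asymmetry by Overparameterization

The matching upper bound adapts the halving algorithm of Bshouty et al. (1996), with attacks serving as equivalence queries. Attack oracles are used in a related way by Montasser et al. (2021). Dick and Umans (2009) similarly use an NP oracle to show that a $\Sigma_2^P$-inapproximability factor is tight.

**Theorem 4.1 (With a near-linear increase in size, training reduces to attacking).** *Let $p\in\{1,2,\dots\}\cup\{\infty\}$. Given a member of $\mathit{FIT}_p$, a randomized algorithm with an NP oracle finds, in expected polynomial time, a ReLU network with robust accuracy $1$ and bit length $O(qs\log(qsd))$, where $q=O(d\log(2Q+1))$.*

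When $Q,s\le\mathrm{poly}(d)$, as in Theorem 3.2, the bit length is $O(sd\log^2d)$. By the argument for Corollary 3.5, the factor $d^{1-\delta}$ in Theorem 3.2 therefore cannot be replaced by $d^{1+\delta}$ unless the Polynomial Hierarchy collapses. Since attacking ReLU classifiers is NP-complete, each oracle call can be answered by an exact attack on an auxiliary network.

## 5 Conclusion

We showed that the worst-case gap between robust training and attacking can be forced by the data alone. It survives a free choice of model, almost trivial accuracy, and overparameterization by $d^{1-\delta}$. On fixed-precision inputs it disappears at overparameterization $\tilde O(d)$.

We leave open whether the reduction can be derandomized for natural architectures, whether the radius gap can be enlarged, and whether the exponent $1/2$ in Corollary 3.4 is optimal.

## A Proof Preliminaries

### A.1 Notation and Standard Facts

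Logarithms are binary, $\mathbf 1$ is the all-ones vector, and $\omega$ is always sufficiently long. Implicit constants may depend on $L$, $\delta$ and $p$.

- **Sauer's lemma.** A class of VC dimension at most $V$ has at most $(J+1)^V$ restrictions to any $J$ points.
- **The Vapnik–Chervonenkis inequality.** Suppose a family of events cuts at most $S$ subsets from any $2N$ points, and $N\ge2/\gamma^2$. Then, except with probability $4Se^{-\gamma^2N/8}$, every event's frequency in $N$ independent samples is within $\gamma$ of its probability.
- **Capacity of networks** (Bartlett et al., 2019). A fixed ReLU architecture with $W$ real weights and depth $\ell\ge1$ has VC dimension $O(W\ell\log W)$, and also $O(W^2)$.

For $d\le W$, the last two bounds also hold for the union of all architectures with at most $W$ weights and depth at most $\ell$. Indeed, there are $W^{O(W)}$ of them. By the sharper form $(eJ/V)^V$ of Sauer's lemma, a union of $U$ classes of dimension at most $V$ has dimension $O(V+\log U)$.

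### A.2 Functions

A continuous piecewise linear function of one variable with $J$ pieces is an affine combination of $O(J)$ ReLUs. Examples are $|u|$, the function $\mathrm{clip}(u)=\max(-1,\min(1,u))$, and $\mathrm{dist}(u,2\mathbb Z)$ on a bounded interval.

Let $g$ be defined on $J$ consecutive integers. Its *staircase* with spacing $\Lambda$ and tolerance $\rho<\Lambda/2$ equals $g(a)$ on $[\Lambda a-\rho,\Lambda a+\rho]$. It is linear between these intervals and constant beyond them, so it takes $O(J)$ ReLUs in one layer.

On Boolean values, $\mathrm{NAND}(u,v)=1-\mathrm{ReLU}(u+v-1)$.

## B Proof of Lemma 3.1

Write
$$\omega\in L\iff\exists a\in\{0,1\}^\ell\ \forall a'\in\{0,1\}^\ell:\ \neg\Psi(\omega,a,a'),$$
where $\Psi$ is a polynomial-time predicate and $|\omega|\le\ell\le\mathrm{poly}(|\omega|)$. Put $K=\ell^q$ for an integer constant $q$ chosen below. For long $\omega$ we have $K<2^\ell$, so the exponents written $O(1)$ in this proof are independent of $q$.

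**The Expander.** Guruswami et al. (2009) prove the following. For fixed $\xi>0$ and $2\le K_0\le N_0$, there is a bipartite graph with $N_0$ left vertices, left degree $2\le\Delta\le(\log N_0)^{O(1)}$ and $M\le\Delta^2K_0^{1+\xi}$ right vertices, in which any $K_0$ left vertices have at least $\Delta K_0/2$ neighbors. Neighbors are computable in time $(\log N_0)^{O(1)}$.

Take $\xi=\beta/2$ and $K_0=K+1$, and let the left vertices be the strings of length at most $\ell$. A set $U\subseteq[M]$ *covers* a string if it contains every neighbor of every prefix of that string, including the string itself. By expansion, a set of size at most $K$ covers at most $K$ strings.

**The Verifier.** Its inputs are $u\in\{0,1\}^M$ and $a'_1,\dots,a'_K\in\{0,1\}^\ell$. Let $U=\{i:u_i=0\}$. The verifier lists the covered strings of lengths $0,1,\dots,\ell$ in turn, each time testing the one-bit extensions of the previous list. It rejects if a list has more than $K$ entries. Otherwise, let $a_1,\dots,a_{K'}$ be the last list in lexicographic order. It accepts exactly when $\Psi(\omega,a_j,a'_j)$ holds for all $j\le K'$.

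Suppose $\omega\in L$, with witness $a$. Let $T$ consist of the neighbors of the prefixes of $a$, so that $|T|\le k:=(\ell+1)\Delta$. If $u$ vanishes on $T$, then $a$ is covered and the verifier rejects.

Suppose $\omega\notin L$ and $|T|\le K$. Choose $u$ with $U=T$. No list overflows, and each $a_j$ has some $a'_j$ satisfying $\Psi$. The verifier accepts these inputs.

Each length requires at most $2K\Delta$ lookups in $u$. A multitape Turing machine performs them together by sorting the requests, scanning $u$ once and sorting back. Its total time is $(M+K)\ell^{O(1)}$. Time $\tau$ on such a machine is simulated by an efficiently constructible circuit of size $O(\tau\log\tau)$ (Pippenger and Fischer, 1979). We obtain a NAND circuit of size $K^{1+\beta/2}\ell^{O(1)}$.

**The Equations.** Introduce a binary variable for each input and gate, with $u$ first. The condition $g=\mathrm{NAND}(g',g'')$ is equivalent to the solvability of
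$$g'+g''+2g-v=2$$
in a fresh binary variable $v$. Add equations fixing the constants and setting the output to $1$. Finally, add a fresh last variable with the equation $y_n=0$.

Then $m\le n$ and $K\le n\le K^{1+\beta/2}\ell^{O(1)}$. For large $q$ we have $n\le K^{1+\beta}$ and $k\le K^\beta$. Hence $K\ge n^{1-\beta}$ and $k\le n^\beta$. ∎

## C Proof of Theorem 3.2

### C.1 The Dataset

Apply Lemma 3.1 with $\beta=\delta/3$. Let $R$ be the least power of two that is at least $n^3$. Let $\lambda$ be the least power of four that is at least $n^C$, where $C\ge8$ is a constant. Set
$$\eta=n^{-3},\qquad w=\lceil6\log n\rceil,\qquad N=n^6\lambda,\qquad s=k\lambda\lceil\log n\rceil^4 .$$
We also use an integer scale $\Lambda$ with $8\le\Lambda\le\mathrm{poly}(n)$. For $p=\infty$, take $C=\Lambda=8$.

**Keys.** Draw independent uniform $\kappa_1,\dots,\kappa_M\in\{0,1\}^\lambda$. Let $\Omega=\{0,\dots,\lambda-1\}^w$. For a tuple of addresses $t\in\Omega$, write $\kappa(t)=\kappa[t_1]\oplus\dots\oplus\kappa[t_w]$.

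**Examples.** Given the keys, draw $N$ independent examples as follows. Choose $b\in\{0,1\}$, $r_1,\dots,r_{n-1}\in[R]$ and $t_1,\dots,t_M\in\Omega$ independently and uniformly. Put $r_n=1$ and
$$z=4r+2b\mathbf 1,\qquad\sigma=Ar+b\alpha,\qquad c_i=(r_i\bmod2)\oplus\kappa_i(t_i)\quad(i\in[M]).$$
The example is $x=(z,\Lambda\sigma,\Lambda c,\Lambda t)$, with label $b$.

We have $n\le d=O(n\log n)$, and $Q=\Lambda\lambda$ accommodates all examples and all attacks used below. Since $z_n=4+2b$, the data are linearly separable. The construction takes polynomial time.

### C.2 If $\omega\in L$, a Small Network Is Robust

**Lemma C.1.** *Let $\omega\in L$. There is a depth-two network $P$, with $O(k\lambda\log^2n)$ weights of $O(\log n)$ bits each, that has the following property. Obtain $x'$ from an example $(x,b)$ by moving each coordinate of $z$ by at most $2-2/n$ and every other coordinate by at most $\Lambda/4$. Then $P(x')=0$ if $b=0$, and $P(x')\ge1$ if $b=1$.*

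*Proof.* Let $T$ be the set from Lemma 3.1, and let $z'$ be the first block of $x'$. Staircases of spacing $\Lambda$ and tolerance $\Lambda/4$ recover exactly $\sigma$, and also $c_i$ and $\kappa_i[t_{i,j}]$ for $i\in T$ and $j\in[w]$.

From each $z'_j\in[0,4R+4]$, the first layer also computes:

- the staircases $\hat r_j$ and $\pi_j$ of $a\mapsto a$ and $a\mapsto a\bmod2$ on $\{0,\dots,R+1\}$, with spacing $4$ and tolerance $2-1/n$;
- a value $f_j\in[0,1]$ that is $0$ if $\mathrm{dist}(z'_j,4\mathbb Z)\le2-2/n$ and is $1$ if this distance is at least $2-1/n$.

With a second layer we compute the sum of nonnegative terms
$$P=\sum_{j=1}^nf_j+\|A\hat r-\sigma\|_1+\sum_{i\in T}\mathrm{dist}\Big(\pi_i+c_i+\sum_{j=1}^w\kappa_i[t_{i,j}],\ 2\mathbb Z\Big).$$
The first two parts use $O(nR)$ weights, since $A$ has sparse rows. Each term of the last part uses $O(w)$ second-layer units of fan-in $O(w\lambda)$. The total, including the first layer, is $O(nR+kw^2\lambda)$, as claimed.

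If $b=0$, then every $f_j$ is $0$, $\hat r=r$ and $\pi=r\bmod2$. All terms vanish.

Let $b=1$. If some $f_j=1$, we are done. Otherwise $\hat r$ is integral, $\pi=\hat r\bmod2$ and $|z'_j-4\hat r_j|<2$ for all $j$. Together with $|z'_j-4r_j-2|<2$, this gives $y:=\hat r-r\in\{0,1\}^n$. Consequently
$$P\ge\|Ay-\alpha\|_1+\sum_{i\in T}y_i\ge1,$$
because no member of $Y$ vanishes on $T$. ∎

The network $F=2P-1$ has bit length $O(k\lambda\log^3n)\le s$. It is fully robust at radius $2-2/n\ge2-\delta$, which proves (a).

### C.3 If $\omega\notin L$, Every Model in the Class Fails

Let $V=\lfloor\lambda K/\log^3n\rfloor$. Since $K\ge n^{1-\delta/3}$,
$$d^{1-\delta}s=O\big(n^{1-2\delta/3}\lambda\log^5n\big)\le V .$$
Fix a class $\mathcal H$ of VC dimension at most $V$.

Say that $g:\{0,1\}\times\Omega\to\{0,1\}$ *detects* a key $\kappa$ if, for uniform $c$ and $t$,
$$\big|\,\mathbb E_t\,g(\kappa(t),t)-\mathbb E_{c,t}\,g(c,t)\,\big|>\eta. \tag{1}$$
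The left side is unchanged if $\kappa(t)$ is replaced by $1\oplus\kappa(t)$, or $g$ by $1-g$.

**Lemma C.2.** *A fixed $g$ detects a uniform key with probability at most $2^{-\lambda/8}$.*

*Proof.* Work in $L^2(\Omega)$ with the uniform measure. Put $\chi_\kappa(t)=(-1)^{\kappa(t)}$ and $\psi(t)=g(0,t)-g(1,t)$. Then $\|\psi\|\le1$, and (1) says that $|\langle\psi,\chi_\kappa\rangle|>2\eta$.

If $\kappa$ and $\kappa'$ differ in a fraction $\theta$ of their positions, then $\langle\chi_\kappa,\chi_{\kappa'}\rangle=(1-2\theta)^w$. Call them *unrelated* if $1/4\le\theta\le3/4$. In that case the inner product has absolute value at most $2^{-w}\le\eta^2$.

Assume some key is detected, and take a maximal family of pairwise unrelated detected keys, of size $J$. With suitable signs, Cauchy–Schwarz gives
$$2\eta J<\Big\langle\psi,\sum\pm\chi_\kappa\Big\rangle\le\sqrt{J+\eta^2J^2}.$$
Thus $J\le\eta^{-2}$.

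By maximality, every detected key is related to a member of the family. By Hoeffding's inequality, a uniform key is related to a given key with probability at most $2e^{-\lambda/8}$. Finally, $2\eta^{-2}e^{-\lambda/8}\le2^{-\lambda/8}$. ∎

A *slice for $i$* is obtained from a point of $X$ by letting the coordinates that hold $(c_i,t_i)$ range over $\Lambda\cdot(\{0,1\}\times\Omega)$. We identify each slice with $\{0,1\}\times\Omega$. Say that $h$ *knows* $i$ if its restriction to some slice for $i$ detects $\kappa_i$.

**Lemma C.3.** *With probability at least $1-2^{-\lambda K/16}$ over the keys, every $h\in\mathcal H$ knows fewer than $K$ indices.*

*Proof.* Fix $K$ distinct indices and one slice for each. There are at most $(M|X|)^K$ such choices. The slices together contain at most $2K\lambda^w$ points, on which $\mathcal H$ has at most $(2K\lambda^w+1)^V$ restrictions.

The keys are independent, so a fixed restriction detects all $K$ of them with probability at most $2^{-\lambda K/8}$. A union bound finishes the proof, since
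$$K\log(M|X|)+V\log(2K\lambda^w+1)=O(Kn\log^2n)+O(V\log^2n)=o(\lambda K).\qquad∎$$

**The Attacks.** For $y\in Y$, let $a_y(x,b)$ be the point obtained by adding $(1-2b)(\mathbf 1-2y)$ to $z$. It lies in $X$, at $L^\infty$ distance $1$ from $x$.

**Lemma C.4.** *Let $\omega\notin L$. Fix the keys, and suppose that $h$ knows fewer than $K$ indices. Then for some $y\in Y$, a random example satisfies*
$$\Pr[h(a_y(x,b))=b]\le\tfrac12+2n^{-2}.$$

*Proof.* Let $T$ be the set of indices that $h$ knows. By Lemma 3.1, some $y\in Y$ vanishes on $T$.

For $i\in[M]\setminus T$, one at a time, replace $c_i$ by an independent uniform bit. To analyze one step, condition on $b$, $r$ and all $(c_j,t_j)$ with $j\ne i$. The attacked point then ranges over a slice for $i$. The pair $(c_i,t_i)$ has the form $((r_i\bmod2)\oplus\kappa_i(t_i),t_i)$ before the step, and is uniform after it. Since $h$ does not know $i$, its success probability changes by at most $\eta$. The total change is at most $M\eta\le n^{-2}$.

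Now consider the final distribution, and put $\tilde r=r+by$. For both values of $b$:

- the attacked first block is $4\tilde r+\mathbf 1-2y$;
- $\sigma=A\tilde r$, because $Ay=\alpha$;
- for $i\in T$ we have $c_i=(\tilde r_i\bmod2)\oplus\kappa_i(t_i)$, because $y_i=0$;
- the other $c_i$ and all the addresses are independent of $(b,\tilde r)$.

The attacked point therefore depends on $b$ only through $\tilde r$. As $y_n=0$, the distributions of $r$ and $r+y$ have total variation distance at most $n/R\le n^{-2}$. No classifier can then succeed with probability above $1/2+n^{-2}/2$. ∎

It remains to pass to the sample. Fix keys satisfying the conclusion of Lemma C.3. The events $\{h(a_y(x,b))=b\}$, for $h\in\mathcal H$ and $y\in Y$, cut at most $2^n(2N+1)^V=2^{O(n\lambda)}$ subsets from any $2N$ examples.

Apply the Vapnik–Chervonenkis inequality with $\gamma=n^{-2}$. Except with probability $2^{O(n\lambda)}e^{-n^2\lambda/8}$, all these events have frequencies within $n^{-2}$ of their probabilities. By Lemma C.4, every $h\in\mathcal H$ then has robust accuracy at most
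$$\tfrac12+3n^{-2}\le\tfrac12+\tfrac1d .$$
The two failure probabilities sum to less than $2^{-d}$. This proves (b). ∎

### C.4 Proof of Corollary 3.3

For finite $p$, an attacker can concentrate the perturbation on a few coordinates. We add a term to the network that recognizes the label whenever this happens.

Take $\Lambda=4n^{\lceil1/p\rceil}$. The radii below are at most $\Lambda/4$, so the scaled coordinates are always recovered exactly. Write $e=z'-z$. Periodic functions of $z'_j$ are implemented on $[-\Lambda,4R+4+\Lambda]$.

In both cases below, the network uses only $n^{O(1)}$ weights in addition to those counted in Lemma C.1, with an exponent independent of $C$. We choose $C$ so large that their number is at most $\sqrt\lambda$. They have $O(\log n)$ bits each, so the bit length stays below $s$.

#### C.4.1 $1<p<\infty$

Keep the construction of C.1 and set $\varepsilon^p=n$. The attacks $a_y$ have norm $\varepsilon$, so (b) holds.

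For (a), let $G=\mathrm{clip}(2P-1)$ and $S=\sum_j\mathrm{dist}(z'_j,4\mathbb Z)$. We have $S\le\|e\|_1$ if $b=0$, and $S\ge2n-\|e\|_1$ if $b=1$.

The function $\varphi(u)=u^p-1-p(u-1)$ is nonnegative on $[0,\infty)$ and strictly increasing on $[1,\infty)$. From $\|e\|_p^p\le n$ we get
$$(2b-1)(S-n)\ \ge\ n-\|e\|_1\ \ge\ \frac1p\sum_j\varphi(|e_j|)\ \ge\ 0 .$$

Let $F=G+B(S-n)$, for an integer constant $B\ge2p/\varphi(3/2)$. If $\|e\|_\infty\le3/2$, then $G=2b-1$ by Lemma C.1. Otherwise $(2b-1)B(S-n)\ge2$, while $|G|\le1$. In both cases $(2b-1)F\ge1$, and $F$ has depth three.

#### C.4.2 $0<p\le1$

Here a perturbation may move half of the coordinates all the way to the other class. We protect against this with an error-correcting code.

**The Code.** Let $n_0$ be the number of variables from Lemma 3.1, made even by adding a dummy variable if needed. There is a polynomial-time constructible linear map $E:\mathbb F_2^{n_0}\to\mathbb F_2^{n_1}$, with $n_1=O(n_0)$, that sends every nonzero vector to a word of weight at least $0.4n_1$ (Naor and Naor, 1993). After tenfold repetition, $n_1$ is even and $n_1\ge10n_0$.

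The code $\{(y,Ey)\}$ has even length $n:=n_0+n_1$ and minimum distance greater than $n/3$. Renumber the variables so that the one forced to zero is again last, leaving the first $M$ in place. Let $H$ be a parity-check matrix with $n_1$ rows, pad $A$ with zero columns, and redefine
$$Y=\{y\in\{0,1\}^n:Ay=\alpha,\ Hy\equiv0\bmod2\}.$$
Every old solution extends uniquely. Both alternatives of Lemma 3.1 therefore persist, now with $K=\Omega(n^{1-\beta})$, which suffices in C.3.

In the dataset, use $z=2r+b\mathbf 1$ and append a block $\Lambda\sigma'$, where $\sigma'=Hr\bmod2$. Set $\varepsilon^p=n/2$. The coordinate $z_n$ still reveals the label.

**Proof of (b).** If $b=0$, let $a_y$ add $1-2y_j$ to $z_j$ for $j\le n/2$. If $b=1$, let it subtract $1-2y_j$ from $z_j$ for $j>n/2$. The perturbation has norm $\varepsilon$.

Put $\tilde r=r+by$. For both labels, the attacked coordinate $j$ equals $2\tilde r_j+1-2y_j$ for $j\le n/2$ and $2\tilde r_j$ otherwise. Also $\sigma=A\tilde r$ and $\sigma'=H\tilde r\bmod2$. These blocks again depend only on $\tilde r$, so the argument of C.3 applies unchanged.

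**Proof of (a), Integer Inputs.** As in Lemma C.1, the network recovers $\sigma$ and $\sigma'$. For $i\in T$ it also recovers $r_i\bmod2=c_i\oplus\kappa_i(t_i)$.

Suppose we are given $v\in\mathbb Z^n$ with $\|v-z\|_\infty\le1$. Call a label $b'$ *feasible* if some $r'\in\mathbb Z^n$ satisfies
$$\|v-2r'-b'\mathbf 1\|_\infty\le1,\qquad Ar'+b'\alpha=\sigma,\qquad Hr'\equiv\sigma',\qquad r'_i\equiv r_i\ \ (i\in T),$$
with congruences modulo $2$. The true label is feasible.

The other label is not. Indeed, suppose $r^0$ and $r^1$ witness the labels $0$ and $1$. The entries of $2r^0-2r^1-\mathbf 1$ are odd and at most $2$ in absolute value. Hence $y=r^0-r^1$ is binary. It lies in $Y$ and vanishes on $T$, which is impossible.

It therefore suffices to test one label. Choose $b'$ such that $v_j\equiv b'$ for at least $n/2$ indices $j$. At those indices $r'_j$ is determined. At each remaining index it is one of two consecutive integers, so it is determined by its parity. These parities must solve $Hr'\equiv\sigma'$.

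This system has at most two solutions. Otherwise the code would contain a two-dimensional subspace supported on at most $n/2$ coordinates. Its three nonzero words would have total weight at most $n$, although each has weight above $n/3$.

Over $\mathbb F_2$, a solution and a kernel basis can be computed by circuits of polynomial size and polylogarithmic depth (Borodin et al., 1982; Mulmuley, 1987). Checking the at most two candidates gives a circuit of this kind that outputs $b$.

**Proof of (a), Real Inputs.** We use shifted grids, as in proofs of Kolmogorov's superposition theorem. Choose $2n+1$ disjoint nondegenerate closed intervals $I_\nu\subset(1/4,3/4)$, with endpoints of $O(\log n)$ bits. Rule $\nu$ rounds a number down if its fractional part lies below $I_\nu$, and up if it lies above. Each binary digit of the result extends to a continuous piecewise linear function, by interpolation on $\mathbb Z+I_\nu$.

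For each $\nu$, feed these digits to a ReLU copy of the circuit, with output $o_\nu$. Define
$$G=\mathrm{clip}\Big(\sum_\nu\mathrm{clip}(2o_\nu-1)\Big).$$
Each $z'_j$ lies in $\mathbb Z+I_\nu$ for at most one $\nu$. So at least $n+1$ rules produce an integer vector $v$ with $\|v-z'\|_\infty<3/4$. If $\|e\|_\infty\le5/4$, these vectors satisfy $\|v-z\|_\infty\le1$. The corresponding copies output $b$, and $G=2b-1$.

Finally, let $S=\sum_j\mathrm{dist}(z'_j,2\mathbb Z)$. Since $\|e\|_p^p\le n/2$,
$$(2b-1)\Big(S-\frac n2\Big)\ \ge\ \frac n2-\sum_j\min(|e_j|,1)\ \ge\ \sum_j\big(|e_j|^p-\min(|e_j|,1)\big).$$
As $p\le1$, every summand is nonnegative. If $\|e\|_\infty>5/4$, one of them exceeds $(5/4)^p-1$. Thus $F=G+B(S-n/2)$, with an integer constant $B\ge2/((5/4)^p-1)$, satisfies $(2b-1)F\ge1$ on the whole ball. ∎

### C.5 Proof of Corollary 3.4

**Bounded Depth.** Apply Theorem 3.2 or Corollary 3.3 with $\delta/3$ in place of $\delta$, and set $W=s$. The network in (a) has at most $W$ weights and depth below $d^{\delta/2}$. By A.1, the networks with at most $d^{1-\delta}W$ weights and depth at most $d^{\delta/2}$ have VC dimension $O(d^{1-\delta/2}s\log d)\le d^{1-\delta/3}s$. So (b) applies to them.

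**Arbitrary Depth.** Use the reduction with parameter $\delta$. We shrink each key lookup to $O(\sqrt\lambda)$ weights by standard bit extraction (see Bartlett et al., 2019).

If $u$ is within $1/4$ of an integer in $[0,2^{j+1})$, then digit $j$ of that integer is
$$\min\big(1,\mathrm{ReLU}(2(u-2^j)+3/2)\big).$$
Subtracting $2^j$ times this digit and repeating extracts all digits, with $O(1)$ weights per digit.

Use this to write an address as $a_1\sqrt\lambda+a_2$, with $0\le a_1,a_2<\sqrt\lambda$. A staircase maps $a_1$ to the integer whose digits form block $a_1$ of the key, where blocks have length $\sqrt\lambda$. Extract these digits $u_j$. The required bit is $\sum_j\mathrm{ReLU}(u_j-|a_2-j|)$, which we pass through a single unit.

There are at most $kw$ lookups, and the rest of the network has $O(\sqrt\lambda)$ weights. So $W=k\sqrt\lambda\lceil\log n\rceil^2$ weights suffice when $\omega\in L$.

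The networks with at most $d^{1/2-\delta}W$ weights have VC dimension
$$O(d^{1-2\delta}W^2)=O(d^{1-2\delta}ks)\le d^{1-\delta}s,$$
since $k\le d^{\delta/3}$. Again (b) applies. ∎

### C.6 Proof of Corollary 3.5

For membership in $\Sigma_2^P$, guess the network, then quantify universally over an example and a point of $X$. Evaluating the network and testing membership in the ball take polynomial time. Hardness follows from Theorem 3.2 with $\varepsilon=1$ and from Corollary 3.3, because networks of bit length at most $s$ have VC dimension at most $s$.

Suppose the stated algorithm exists. By decreasing $\delta$ we may assume that it is rational. Given $\omega$, run the reduction and then the algorithm, with a polynomial time limit. Check the length of the output, and compute its robust accuracy with $N$ NP queries. Accept if both meet the stated bounds.

We accept with probability at least $2/3$ if $\omega\in L$, and with probability at most $2^{-d}$ otherwise. Hence $\Sigma_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The Karp–Lipton theorem, relativized to an NP oracle, gives $\mathrm{PH}=\Sigma_3^P$. ∎

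## D Proof of Theorem 4.1

Maintain a set of labeled points of $X$, initially empty. A *candidate* is an encoding, of at most $s$ bits, of a network that agrees with these labels. With an NP oracle, the witnesses of an NP relation can be sampled uniformly in expected polynomial time (Bellare et al., 2000). In particular, candidates can be.

Let $q=O(\log|X|)$ be an odd integer with $q\ge8\ln(2|X|)$. In each round, sample $q$ independent candidates and form their majority vote. Use the oracle to search for an example $(x,b)$ and a point $x'\in B_p(x,\varepsilon)\cap X$ where the vote differs from $b$. If there is none, return the vote. Otherwise add $(x',b)$ to the set.

**Number of Rounds.** A network with robust accuracy $1$ is never discarded. By Hoeffding's inequality, with probability at least $1-|X|e^{-q/8}\ge1/2$, the vote follows the common label at every point where at least $3/4$ of the candidates agree. In that event, any counterexample discards more than a quarter of the candidates. There are initially fewer than $2^{s+1}$ of them, so the expected number of rounds is $O(s)$.

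**Size of the Output.** Let $F$ be a candidate, and let $\Pi\le2^s$ be the product of the denominators of its weights. A path uses each weight at most once, so $\Pi F$ is integral on $X$. The prediction of $F$ on $X$ therefore equals
$$1-\mathrm{ReLU}\big(1-2^s\,\mathrm{ReLU}(F)\big).$$
Summing these expressions over the $q$ candidates and subtracting $q/2$ gives a ReLU network that computes the vote. After renumbering its units, it has bit length $O(qs\log(qsd))$. ∎
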